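# The Price of Hindsight in Joint Online Configuration Selection and Admission Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close an online policy can come to a clairvoyant in the two-layer model of Shen, Xu, Glynn, Ye and Jaillet. There, a decision maker chooses which of $K$ configurations generates each request and then decides whether to admit it. The model does not say what the unchosen configurations would have generated, so we take the smallest clairvoyant value over all consistent answers and call it the **switching-aware hindsight oracle**.

Under a curvature condition, we prove that the optimal regret against this oracle is $\Theta(\sqrt T)$, $\Theta(T^{1/3})$ or $O(\log^2T)$. The variances of the surplus at the optimal price decide which case occurs. With two active configurations we find the leading constants. The $T^{1/3}$ constant involves the mean maximum of Brownian motion minus a parabola. One algorithm, **Prune–Resolve**, attains these rates and constants without knowing the distributions, because its regret against the fluid oracle is $O(\log^2T)$.

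## 1 Introduction

Online allocation policies are commonly judged against a *clairvoyant*, who knows all requests in advance. When requests come from one fixed distribution, the fluid relaxation bounds the clairvoyant's expected reward. A guarantee against the fluid value is then also a guarantee against hindsight.

This reasoning fails when the decision maker also controls the source of the requests, as when a server picks its operating mode or a seller picks a fare class. Shen et al. [17] model such systems in two layers: select a configuration, then admit or reject the request it produces. They show that a clairvoyant confined to one configuration can lose to an online policy. They replace it by a fluid oracle that mixes configurations, and obtain regret $\tilde O(\sqrt{KT})$ against that oracle.

The replacement adds switching, but it also removes hindsight. **What regret is possible against an oracle that has both?** We show that on the smooth instances where a single configuration permits polylogarithmic regret, the need to mix typically forces regret of order $T^{1/3}$. This holds however hindsight about the unchosen configurations is defined.

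**Main Contributions.**

1. **A trichotomy.** The optimal regret is $\Theta(\sqrt T)$ if two optimal mixtures have different average surplus variance. It is $O(\log^2T)$ if all active configurations have the same surplus variance. In all remaining cases it is $\Theta(T^{1/3})$ (Theorems 2 and 5).

2. **Exact constants.** With two active configurations and a nondegenerate optimum, the optimal regret is
$$(0.99619\ldots+o(1))\,|\sigma_1-\sigma_2|^{4/3}\,(T/q)^{1/3}.$$
Here $\sigma_\theta^2$ is the surplus variance and $q$ is the curvature of the fluid value in the mixing weight. We also find the constant in the $\sqrt T$ case (Theorem 3).

3. **An optimal learning algorithm.** Prune–Resolve has regret $O(\log^2T)$ against the fluid oracle. It needs neither a unique optimal mixture nor strict complementarity (Theorem 4).

## 2 Related Work

**Online linear programming (OLP).** The case $K=1$ is OLP. For smooth nondegenerate instances, Li and Ye [14] obtain hindsight regret $O(\log T\log\log T)$, and Bray [4] obtains the tight order $\log T$. Polynomial rates arise from thin reward densities [2] and from degeneracy [20]. Our $T^{1/3}$ rate needs neither.

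**Bandits with knapsacks (BwK).** BwK [1] has selection without admission. Logarithmic or polylogarithmic regret against fluid benchmarks is known under nondegeneracy [13, 19]. Our algorithm borrows the plan of identifying a support and then re-solving from Li, Sun and Ye [13]. Its martingale analysis of the remaining budget follows Jasin and Kumar [10].

**Hindsight and couplings.** A hindsight oracle is a perfect-information relaxation [5]. Lanzenberger and Maurer [12] prove that the best winning probability in a random game equals the least probability, over equivalent representations, that the realized game is winnable. Lemma 1 is a real-valued form of their theorem. We use it as a tool and claim no novelty for it.

**Variance control and parabolic drift.** To reach a target, one should use high variance when behind and low variance when ahead [15, 6]. Wagner, Shende and Altuğ [18] apply this idea to feedback coding, where a $\sqrt T$ gain appears under an analogue of our condition (i). Our equal-variance bound uses Gaussian smoothing in the manner of Bolthausen [3]. Cube-root corrections to the maxima of random processes are classical [7, 9].

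**Our positioning.** To our knowledge, the optimal hindsight regret of the two-layer model has not been determined before. Unlike the variance-control problems above, ours has a penalty on the final usage counts, induced by the budget. This penalty creates the intermediate regime. For two active configurations we solve the penalized problem up to an additive error of $O(T^{1/4}\log^2T)$.

## 3 Model

**Two-layer decision model.** There are $T$ periods, $d$ resources with total budget $Tb$, and configurations $\Theta=\{1,\dots,K\}$. In period $t$ a policy picks $\theta_t$, sees a fresh request $(r_t,a_t)\sim\mathcal D_{\theta_t}$, and picks $x_t\in\{0,1\}$. It must keep $\sum_ta_tx_t\le Tb$, and it earns $R_T^\pi=\sum_tr_tx_t$.

For a price $p\ge0$ and a mixture $w$ in the simplex $\Delta_K$, put
$$g_\theta(p)=\mathbb E_\theta(r-\langle p,a\rangle)_+,\qquad h_\theta(p)=\mathbb E_\theta\big[a\mathbf 1\{r>\langle p,a\rangle\}\big],$$
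$$L(w,p)=\langle p,b\rangle+\sum_\theta w_\theta g_\theta(p),\qquad H(w,p)=\sum_\theta w_\theta h_\theta(p).$$
Let $V(w)=\min_{p\ge0}L(w,p)$ and $V^{\rm mix}=\max_wV(w)$. The set of maximizers is $\mathcal W$.

### 3.1 Assumptions

**Assumption 1 (Setting of [17]).** Requests lie in $[0,R_{\max}]\times[0,A_{\max}]^d$. The law of $r$ given $a$ is continuous, and $b_{\min}=\min_ib_i>0$.

Let $\mathcal P=[0,2R_{\max}/b_{\min}]^d$. Comparison with $p=0$ shows that $\mathcal P$ contains every optimal price, true or empirical, whenever the per-period budget is at least $b/2$.

We use three facts from [17, Section 4 and Appendix C].

- Each $g_\theta$ is convex and continuously differentiable, with gradient $-h_\theta$.
- Every online policy has $\mathbb ER_T^\pi\le TV^{\rm mix}$.
- $V^{\rm mix}=\min_{p\ge0}\{\langle p,b\rangle+\max_\theta g_\theta(p)\}$. Given a minimizer $p^\star$, put $g^\star=\max_\theta g_\theta(p^\star)$ and define the **active set** $\mathcal A=\{\theta:g_\theta(p^\star)=g^\star\}$. Then
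$$\mathcal W=\{w\in\Delta_K:\ \operatorname{supp}w\subseteq\mathcal A,\ H(w,p^\star)\le b,\ \langle p^\star,b-H(w,p^\star)\rangle=0\}.\tag{1}$$

**Assumption 2 (Curvature).** There are $\lambda,\mu>0$ such that, for all $p\in\mathcal P$, $\theta\in\Theta$ and $w\in\mathcal W$,
$$\|h_\theta(p)-h_\theta(p^\star)\|\le\lambda\|p-p^\star\|,\qquad L(w,p)\ge V^{\rm mix}+\mu\|p-p^\star\|^2.$$

This is the analogue of the usual second-order condition in OLP. By convexity and compactness, it holds if each $h_\theta$ is differentiable at $p^\star$ and $\nabla_p^2L(w,p^\star)\succ0$ for all $w\in\mathcal W$.

Both assumptions are in force throughout. The instance is fixed as $T\to\infty$, and constants may depend on it.

## 4 Switching-Aware Hindsight Oracle

### 4.1 Hindsight depends on unobserved requests

**Example 1 (Identical Configurations).** Take two configurations with rewards uniform on $[0,1]$ and a budget that never binds. If both offer the same request in each period, a clairvoyant earns $T/2$ on average. If they offer independent requests, it earns $2T/3$. No online policy can tell the two situations apart.

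We therefore consider all possibilities at once. A **coupling** $Z$ assigns a random request $Z_u$ to each nonempty word $u$ over $\Theta$ of length at most $T$. This is the request that arrives after the selections $u$. Write $Z^u$ for the sequence of requests at the prefixes of $u$. The only requirement is
$$Z^u\sim\mathcal D_{u_1}\otimes\cdots\otimes\mathcal D_{u_T}\qquad\text{for every schedule }u\in\Theta^T.$$
Given a policy's private randomness, whether it follows $u$ is determined by $Z^u$. Hence its run has the same law under every coupling.

The offline LP of a request sequence has value
$$\Lambda=\max_{x\in[0,1]^T}\Big\{\sum_tr_tx_t:\sum_ta_tx_t\le Tb\Big\}=\min_{p\ge0}\Big\{T\langle p,b\rangle+\sum_t(r_t-\langle p,a_t\rangle)_+\Big\}.\tag{2}$$
Requiring integral $x$ changes this by at most $dR_{\max}$. Define the **switching-aware hindsight oracle** and its excess over the fluid oracle by
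$$\mathrm{OPT}_T=\inf_Z\ \mathbb E\max_{u\in\Theta^T}\Lambda(Z^u),\qquad\Gamma_T=\mathrm{OPT}_T-TV^{\rm mix}.$$

### 4.2 Oracle Justification

Under any coupling, $\max_u\Lambda(Z^u)$ is pathwise at least the reward of every online policy and the offline value of every fixed configuration. For $K=1$ it is the standard OLP benchmark. A regret lower bound against $\mathrm{OPT}_T$ holds under every coupling.

**Lemma 1 (Smallest Hindsight Value).** *The infimum is attained, and*
$$\mathrm{OPT}_T=\int_0^\infty\sup_\pi\mathbb P^\pi(\Lambda>x)\,dx,$$
*where $\pi$ ranges over online selection rules and $\Lambda$ is evaluated on the requests that $\pi$ observes.*

### 4.3 Three Regimes

Define the **surplus variances**
$$\sigma_\theta^2=\operatorname{Var}_\theta\big[(r-\langle p^\star,a\rangle)_+\big],\qquad\sigma^2(w)=\sum_\theta w_\theta\sigma_\theta^2.$$

**Theorem 2 (Trichotomy).**

(i) *If $\sigma^2(w)$ is not constant on $\mathcal W$, then $\Gamma_T=\Theta(\sqrt T)$.*

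(ii) *If $\sigma^2(w)$ is constant on $\mathcal W$ but $\sigma_\theta$ is not constant on $\mathcal A$, then $\Gamma_T=\Theta(T^{1/3})$.*

(iii) *If $\sigma_\theta$ is constant on $\mathcal A$, then $|\Gamma_T|=O(\log^2T)$.*

*Proof sketch.* Moving $n$ periods between two active configurations costs $O(n^2/T)$, because the admission threshold adjusts. The two alternative blocks have surpluses that differ by at least order $|\sigma_1-\sigma_2|\sqrt n$ on average, whatever the coupling. Cost and gain balance at $n\asymp T^{2/3}$. In case (i), a constant fraction of the periods can be moved for free. The upper bounds use Lemma 1 to pass from $K^T$ schedules to one martingale. See Appendix C. ∎

**Remark 1.** When $\mathcal W$ is a single point, an elementary coupling already has excess $O(T^{1/3})$: give each configuration its own independent list of requests, read in order (Appendix C, Step 5).

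### 4.4 Exact Constants

Let $B$ be a two-sided standard Brownian motion. The variable $M=\max_s\{B(s)-s^2/2\}$ has finite variance. Its mean is an integral of Airy functions, equal to $c_0=0.9961930\ldots$ [7, 9]. Write $w[y]=ye_1+(1-y)e_2$.

**Theorem 3 (Two Active Configurations).** *Suppose $\mathcal A=\{1,2\}$ and $\sigma_1\ne\sigma_2$. There may be any number of inactive configurations.*

(a) *Suppose $\mathcal W=\{w[\alpha]\}$ with $0<\alpha<1$, all coordinates of $p^\star$ are positive, and $h_1,h_2$ are differentiable at $p^\star$. Put*
$$v=h_1(p^\star)-h_2(p^\star),\qquad J=\nabla_p^2L(w[\alpha],p^\star),\qquad q=v^\top J^{-1}v.$$
*Then $q>0$ and $\Gamma_T\sim c_0\,|\sigma_1-\sigma_2|^{4/3}(T/q)^{1/3}$.*

(b) *If $\mathcal W=\{w[y]:\alpha_-\le y\le\alpha_+\}$ with $\alpha_-<\alpha_+$, then $\Gamma_T\sim|\sigma_1-\sigma_2|\sqrt{2(\alpha_+-\alpha_-)T/\pi}$.*

*Proof sketch.* Let the two configurations read one Brownian path from opposite ends. The clairvoyant then only chooses where they meet, which gives the upper bound. For each target, we give an online selection rule that nearly reaches it whenever this clairvoyant does. By Lemma 1, no other coupling is appreciably smaller. See Appendix D. ∎

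## 5 Algorithm: Prune–Resolve

The algorithm first finds a minimal set of configurations that supports an optimal mixture. Every remaining configuration must then be used a constant fraction of the time, so no exploration bonus is needed. It then re-solves an empirical saddle problem against a virtual budget.

### 5.1 Algorithm Details

Let $\hat g_\theta$ be the empirical version of $g_\theta$, computed from all requests seen so far under $\theta$. Put
$$\hat V(I)=\min_{p\ge0}\Big\{\langle p,b\rangle+\max_{\theta\in I}\hat g_\theta(p)\Big\},\qquad\hat L_t(w,p)=\langle p,b_t\rangle+\sum_{\theta\in I}w_\theta\hat g_\theta(p).$$

At a saddle point $(w_t,p_t)$ of $\hat L_t$, the KKT conditions supply a **planned consumption** $\hat H_t$. It lies between the empirical versions of $H(w_t,p_t)$ with strict and with weak thresholds, and it satisfies
$$\hat H_t\le b_t,\qquad\langle p_t,b_t-\hat H_t\rangle=0.\tag{3}$$
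These objects are computed by linear programming [17, Appendices E and F].

> **Algorithm 1 (Prune–Resolve).** Set $n_0=\lceil\log^2T\rceil$, $t_0=Kn_0+1$ and $t_1=T-n_0$.
>
> 1. Observe and reject $n_0$ requests from each configuration.
> 2. Start with $I=\Theta$. For $\theta=1,\dots,K$, delete $\theta$ from $I$ if $|I|>1$ and $\hat V(I\setminus\{\theta\})\ge\hat V(\Theta)-(\log T)^{-1/4}$.
> 3. Set $b_{t_0}=b$. For $t=t_0,\dots,t_1$, as long as $b_t\ge b/2$:
>    - Compute $(w_t,p_t,\hat H_t)$ over mixtures on $I$, and draw $\theta_t\sim w_t$.
>    - Accept if $r_t>\langle p_t,a_t\rangle$ and the request fits.
>    - Set $b_{t+1}=b_t+(\hat H_t-a_tx_t)/(T-t)$.
> 4. Reject all remaining requests.

The update discards the planned slack $b_t-\hat H_t$. This keeps $b_t$ close to $b$ even on resources whose price is zero.

### 5.2 Theoretical Results

**Theorem 4 (Regret vs. Fluid Oracle).** *Algorithm 1 satisfies $TV^{\rm mix}-\mathbb ER_T=O(\log^2T)$.*

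**Theorem 5 (Main Theorem: Regret vs. Hindsight Oracle).** *Every online policy, even one that knows the distributions, has $\mathrm{OPT}_T-\mathbb ER_T^\pi\ge\Gamma_T$. Algorithm 1 has regret at most $\Gamma_T+O(\log^2T)$.*

*Hence the optimal regret is $\Theta(\sqrt T)$, $\Theta(T^{1/3})$ and $O(\log^2T)$ in cases (i), (ii) and (iii). In cases (i) and (ii) it is asymptotic to $\Gamma_T$, and Algorithm 1 attains it up to a factor $1+o(1)$.*

*Proof.* Combine $\mathbb ER_T^\pi\le TV^{\rm mix}$ with Theorems 2 and 4. ∎

## 6 Worked Examples

Let $K=d=2$, and let configuration $\theta$ consume one unit of resource $\theta$.

**Symmetric rewards.** In Example 1 of [17], both rewards are uniform on $[0,2]$ and $b=(1/2,1/2)$. Then $p^\star=0$, $\mathcal W=\{w[1/2]\}$, and $L(w[1/2],p)=1+\|p\|^2/8$ on $[0,2]^2$. The variances agree, so the regret is $O(\log^2T)$.

**Asymmetric rewards.** Make the second reward uniform on $[0,8]$ and take $b=(1/4,1/8)$. Then
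$$p^\star=(1,6),\quad\alpha=\tfrac12,\quad\sigma_1^2=\tfrac5{48},\quad\sigma_2^2=\tfrac{13}{48},\quad v=(\tfrac12,-\tfrac14),\quad J=\operatorname{diag}(\tfrac14,\tfrac1{16}),\quad q=2.$$
The optimal regret is asymptotic to
$$c_0\,2^{-1/3}\Big(\frac{\sqrt{13}-\sqrt5}{\sqrt{48}}\Big)^{4/3}T^{1/3}\approx0.091\,T^{1/3}.$$

## 7 Conclusion

With configuration selection, hindsight can be worth more than the fluid value. Under curvature, the difference is governed by the surplus variances. It has order $T^{1/3}$ when the optimal mixture is unique and the active variances differ. Learning and online admission together add only $O(\log^2T)$.

**Limitations and future work.** Our explicit constants cover two active configurations, and we do not determine the exact order in case (iii). All bounds are for a fixed instance, so Theorem 4 does not replace the worst-case guarantee of [17].

## References

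1. A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. *J. ACM*, 2018.
2. O. Besbes, Y. Kanoria, A. Kumar. Dynamic resource allocation: algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.
3. E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*, 1982.
4. R. Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Oper. Res.*, 2024.
5. D. Brown, J. Smith, P. Sun. Information relaxations and duality in stochastic dynamic programs. *Oper. Res.*, 2010.
6. Z. Chen, L. Epstein, G. Zhang. A central limit theorem, loss aversion and multi-armed bandits. arXiv:2106.05472.
7. H. Daniels, T. Skyrme. The maximum of a random walk whose mean path has a maximum. *Adv. Appl. Probab.*, 1985.
8. A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
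9. S. Janson, G. Louchard, A. Martin-Löf. The maximum of Brownian motion with parabolic drift. arXiv:1002.0497.
10. S. Jasin, S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.*, 2012.
11. J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's and the sample DF, I and II. *Z. Wahrsch. Verw. Gebiete*, 1975 and 1976.
12. D. Lanzenberger, U. Maurer. Coupling of random systems. *TCC*, 2020.
13. X. Li, C. Sun, Y. Ye. The symmetry between arms and knapsacks: a primal-dual approach for bandits with knapsacks. *ICML*, 2021.
14. X. Li, Y. Ye. Online linear programming: dual convergence, new algorithms, and regret bounds. *Oper. Res.*, 2022.
15. J. McNamara. Optimal control of the diffusion coefficient of a simple diffusion process. *Math. Oper. Res.*, 1983.
16. J. Obłój. The Skorokhod embedding problem and its offspring. *Probab. Surveys*, 2004.
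17. O. Shen, H. Xu, P. Glynn, Y. Ye, P. Jaillet. A two-layer framework for joint online configuration selection and admission control. arXiv:2602.07663.
18. A. Wagner, N. Shende, Y. Altuğ. A new method for employing feedback to improve coding performance. *IEEE Trans. Inf. Theory*, 2020.
19. Z. Xu. Reoptimization algorithms for contextual bandits with knapsack constraints. arXiv:2608.11383.
20. J. Zhang. Online resource allocation with continuous random consumption: regret under degeneracy. arXiv:2607.02196.

---

**Roadmap.** Appendix A expands the offline LP. Appendix B proves Lemma 1. Appendices C, D and E prove Theorems 2, 3 and 4.

## A Notation and Expansion of the Offline LP

The letters $c,C$ denote positive constants that may change from line to line, and $T$ is large. "W.h.p." means with probability $1-O(T^{-2})$, uniformly over policies. Put
$$\psi(w)=V^{\rm mix}-V(w),\qquad G(w)=\sum_\theta w_\theta\big(g^\star-g_\theta(p^\star)\big),\qquad D(w)=\operatorname{dist}(w,\mathcal W).$$
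Thus $L(w,p^\star)=V^{\rm mix}-G(w)$.

The **centered surplus** of a request from $\theta$ is $(r-\langle p^\star,a\rangle)_+-g_\theta(p^\star)$. Its sum over the first $t$ periods is $S_t$, a martingale with increments bounded by $R_{\max}$.

Every active $\theta$ has $\sigma_\theta>0$. Otherwise continuity forces its surplus to vanish, so $g^\star=0$ and every $h_{\theta'}(p^\star)$ is zero. Then (1) gives $p^\star=0$, so $r=0$ almost surely, contradicting continuity.

Call a list of $T$ i.i.d. requests from $\mathcal D_\theta$ **typical** if, for every $n\le T$, its first $n$ entries satisfy two conditions:

- The average centered surplus is at most $C\sqrt{\log T/n}$ in absolute value.
- The strict and weak empirical versions of $h_\theta$ are within $C\sqrt{\log T/n}$ of $h_\theta$, uniformly on $\mathcal P$.

A list is typical w.h.p., by Hoeffding's inequality and the uniform bound in [17, Appendix D]. Integrating along segments shows that $\hat g_\theta-g_\theta$ then has supremum norm and Lipschitz constant at most $C\sqrt{\log T/n}$ on $\mathcal P$.

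**Lemma 6 (Fluid Geometry).** *For $w\in\Delta_K$ and $p\in\mathcal P$,*
$$L(w,p)\ge V^{\rm mix}-G(w)+\tfrac\mu2\|p-p^\star\|^2-CD(w)^2,\tag{4}$$
$$c\,\big(G(w)+D(w)^2\big)\le\psi(w)\le G(w)+CD(w)^2.\tag{5}$$

*Proof.* Let $\bar w\in\mathcal W$ be nearest to $w$. The $g_\theta$ are Lipschitz, so
$$L(w,p)-L(w,p^\star)\ge L(\bar w,p)-L(\bar w,p^\star)-CD(w)\|p-p^\star\|.$$
Assumption 2 and the AM–GM inequality give (4). Minimizing over $p$ gives the upper bound in (5).

Define $\rho_i(w)=H_i(w,p^\star)-b_i$ if $p_i^\star>0$, and take the positive part of this quantity if $p_i^\star=0$. For a small constant $s>0$, the point $p^\star+s\rho(w)$ lies in $\mathcal P$, and
$$L(w,p^\star+s\rho)\le V^{\rm mix}-G(w)-s\|\rho\|^2+\tfrac\lambda2s^2\|\rho\|^2.$$
Hence $\psi\ge G+c\|\rho\|^2$.

Hoffman's bound [8] states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Applied to (1), it gives $D\le C(G+\|\rho\|)$. Since $G$ is bounded, the lower bound in (5) follows. ∎

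**Lemma 7 (Expansion).** *Suppose $T$ requests consist of prefixes of at most $K+1$ typical lists, and let $w$ be their vector of configuration frequencies. Then for every $\gamma\in(0,1]$,*
$$\big|\Lambda-TV^{\rm mix}-S_T+T\psi(w)\big|\le\gamma T\psi(w)+C\gamma^{-1}\log T.\tag{6}$$
*In particular, (6) holds w.h.p. for the run of any selection rule.*

*Proof.* At $p^\star$, the dual objective in (2) equals $S_T+TL(w,p^\star)$. By typicality, at any $p\in\mathcal P$ it differs from $S_T+TL(w,p)$ by at most $C\sqrt{T\log T}\,\|p-p^\star\|$.

By (4) and (5), $\|p-p^\star\|^2\le C\big(L(w,p)-V(w)+\psi(w)\big)$. By AM–GM, the difference is therefore at most
$$\gamma T\big(L(w,p)-V(w)+\psi(w)\big)+C\gamma^{-1}\log T.$$
For the upper bound on $\Lambda$, evaluate at a minimizer of $L(w,\cdot)$. For the lower bound, use $(1-\gamma)(L(w,p)-V(w))\ge0$ for every $p$. The last claim holds because any rule can be run on $K$ independent lists. ∎

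## B Proof of Lemma 1

**Step 1 (lower bound).** Under any coupling, a rule follows some schedule. So $\mathbb P(\max_u\Lambda(Z^u)>x)\ge\sup_\pi\mathbb P^\pi(\Lambda>x)$.

**Step 2 (backward recursion).** For a request sequence $z$ of length $T$, let $F_z(x)=\mathbf 1\{\Lambda(z)\le x\}$. For shorter $z$, let
$$F_z^\theta(x)=\int F_{zz'}(x)\,\mathcal D_\theta(dz'),\qquad F_z=\min_\theta F_z^\theta.$$
These are distribution functions, Borel in $z$. This is the dynamic program for exceeding $x$, so $1-F_\emptyset(x)=\sup_\pi\mathbb P^\pi(\Lambda>x)$.

**Step 3 (construction).** Starting from the empty word, we construct the requests together with labels $X_u$ whose law given $Z^u$ is $F_{Z^u}$. Draw $X_\emptyset\sim F_\emptyset$.

Given $Z^u=z$ and $X_u$, draw $U_u$ uniformly from $[F_z(X_u-),F_z(X_u)]$. Given $z$, the variable $U_u$ is uniform on $[0,1]$, and $X_u=F_z^{-1}(U_u)$ almost surely. Put $X_{u\theta}=(F_z^\theta)^{-1}(U_u)$. The quantile function of a minimum of distribution functions is the maximum of their quantile functions, so $X_u=\max_\theta X_{u\theta}$.

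The measure $\mathcal D_\theta(dz')F_{zz'}(dx)$ has $x$-marginal $F_z^\theta$. Draw $Z_{u\theta}$ from its conditional law of $z'$ given $x=X_{u\theta}$. Given $z$, the pair $(Z_{u\theta},X_{u\theta})$ has this measure as its law. This continues the induction and shows that $Z$ is a coupling.

At depth $T$ we have $X_u=\Lambda(Z^u)$. Thus $\max_u\Lambda(Z^u)=X_\emptyset$, and Step 1 is an equality for every $x$. ∎

**Corollary 8 (Comparison).** *Let $Q_T(x)=\sup_\pi\mathbb P^\pi(\Lambda-TV^{\rm mix}>x)$, and let $X$ satisfy $\mathbb EX^2=O(T)$. If $Q_T(x)\le\mathbb P(X>x)+O(T^{-2})$ uniformly in $x$, then $\Gamma_T\le\mathbb EX+O(1)$. The corresponding statement for lower bounds also holds.*

*Proof.* By Lemma 1, $\Gamma_T=\int(Q_T(x)-\mathbf 1\{x<0\})\,dx$, and the integrand vanishes for $|x|>TR_{\max}$. In the same formula for $\mathbb EX$, that range contributes at most $\mathbb EX^2/(TR_{\max})=O(1)$ in absolute value. ∎

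## C Proof of Theorem 2

**Step 1 (lower bounds).** Take two fixed schedules that agree except in their last $n$ periods. Suppose both have $T\psi\le\beta$ at their frequency vectors. Let $Y,Y'$ be their centered surplus sums over those $n$ periods. These sums and the sum over the common prefix have mean zero. Under any coupling, (6) with $\gamma=1$ gives
$$\mathbb E\max_u\Lambda(Z^u)-TV^{\rm mix}\ge\tfrac12\mathbb E|Y-Y'|-2\beta-C\log T.$$
Therefore
$$\Gamma_T\ge\tfrac12\big|\mathbb E|Y|-\mathbb E|Y'|\big|-2\beta-C\log T.\tag{7}$$

In case (i), take $n=T$ and round two optimal mixtures $w,w'$ with $\sigma(w)\ne\sigma(w')$. Then $\beta=O(1)$ by (5). The central limit theorem and uniform integrability give $\mathbb E|Y|\sim\sigma(w)\sqrt{2T/\pi}$, and likewise for $Y'$. So $\Gamma_T\ge c\sqrt T$.

In case (ii), pick $w\in\mathcal W$, $i\in\operatorname{supp}w$, and $j\in\mathcal A$ with $\sigma_j\ne\sigma_i$. Let $n=\lceil\epsilon T^{2/3}\rceil$. The first schedule rounds $w$ and ends with $n$ copies of $i$. The second replaces these copies by $j$. By (5), we may take $\beta=C(1+n^2/T)$. Then (7) gives
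$$\liminf T^{-1/3}\Gamma_T\ge|\sigma_i-\sigma_j|\sqrt{\epsilon/(2\pi)}-C\epsilon^2,$$
which is positive for small $\epsilon$.

**Step 2 (upper bound in case (i)).** Let $\zeta_t=(r_t-\langle p^\star,a_t\rangle)_+-g^\star$. Taking $p=p^\star$ in (2) gives
$$\Lambda-TV^{\rm mix}\le\sum_t\zeta_t\le S_T.\tag{8}$$
By Azuma's inequality, $Q_T(x)\le\exp(-x^2/(2TR_{\max}^2))$ for $x>0$. Integrating gives $\Gamma_T\le R_{\max}\sqrt{\pi T/2}$.

**Step 3 (upper bound in case (ii)).** Let $\bar\sigma^2$ be the value of $\sigma^2(w)$ on $\mathcal W$. Skorokhod's embedding [16] realizes any centered law on $[-R_{\max},R_{\max}]$ as the exit value of Brownian motion from an independent random subinterval. The mean exit time equals the variance.

Fix a selection rule. Embed its centered surpluses successively in one Brownian motion $B$, drawing each request conditionally on its surplus. Then $S_T=B(\tau_T)$. The increments $\tau_t-\tau_{t-1}$ have conditional means $\sigma_{\theta_t}^2$ and uniformly exponential tails.

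Let $w$ be the realized frequency vector. The martingale Bernstein inequality gives $|\tau_T-T\sigma^2(w)|\le C\sqrt{T\log T}$ w.h.p. Also $|\sigma^2(w)-\bar\sigma^2|\le CD(w)$. By (5), w.h.p.,
$$(\tau_T-T\bar\sigma^2)^2/T\le CT\psi(w)+C\log T.$$
Now (6) with $\gamma=1/2$ yields, w.h.p.,
$$\Lambda-TV^{\rm mix}\le X:=\sup_{\tau\ge0}\big\{B(\tau)-c(\tau-T\bar\sigma^2)^2/T\big\}+C\log T.$$
The law of $X$ does not depend on the rule. For $\kappa,q>0$, Brownian scaling gives
$$\max_{s\in\mathbb R}\Big\{\kappa B(s)-\frac{qs^2}{2T}\Big\}\overset d=\kappa^{4/3}(T/q)^{1/3}M.\tag{9}$$
Recentering at $T\bar\sigma^2$ shows that $\mathbb EX=O(T^{1/3})$ and $\mathbb EX^2=O(T)$. Apply Corollary 8.

**Step 4 (case (iii)).** Applying (6) to a rounded optimal mixture gives $\Gamma_T\ge-C\log T$.

For the upper bound, let $\sigma>0$ be the common value of $\sigma_\theta$ on $\mathcal A$, and let $\bar\Phi=1-\Phi$ be the standard normal tail. Put $\ell=3\sqrt{\log T}$, so that $\bar\Phi(\ell-1)\le T^{-3}$. For a constant $C_1$ to be chosen, define
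$$s_k^2=\ell^4+k\sigma^2,\qquad m_0=\ell^3,\qquad m_{k+1}=m_k+\frac{C_1\ell^2}{s_k^2},\qquad f_k(x)=\bar\Phi\Big(\frac{x-m_k}{s_k}\Big).$$
We claim that for all $\theta$, $k$ and $x$,
$$\mathbb E_\theta f_k(x-\zeta)\le f_{k+1}(x)+T^{-3}.\tag{10}$$

Write $s=s_k\ge\ell^2$, $z=(x-m_k)/s$ and $z'=(x-m_{k+1})/s_{k+1}$. If $z>\ell$, the left side of (10) is at most $\bar\Phi(\ell-1)$. If $z<-\ell$, then $z'\le-(\ell-1)$, so the right side is at least $1$.

For $|z|\le\ell$ and $|y|\le1/\ell$, Taylor's theorem gives
$$\bar\Phi(z-y)=\bar\Phi(z)+\Phi'(z)\big[y+zy^2/2+O(\ell^2|y|^3)\big].$$
On the left side of (10), $y=\zeta/s$.

- If $\theta$ is active, $\zeta$ has mean zero and variance $\sigma^2$. The expected bracket is at most $z\sigma^2/(2s^2)+C_2\ell^2/s^3$, with $C_2$ independent of $C_1$.
- If $\theta$ is inactive, the expected bracket is at most $-c/s+O(\ell/s^2)$. This is smaller still for large $T$.

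On the right side, $y=z-z'=z\sigma^2/(2s^2)+(C_1+o(1))\ell^2/s^3$. This is $O(\ell/s^2)$, so the other terms in the bracket are $o(\ell^2/s^3)$. Choosing $C_1=C_2+1$ proves (10).

We have $\mathbf 1\{x<0\}\le f_0(x)+T^{-3}$. Conditioning on the first request and inducting on $k$ gives
$$\sup_\pi\mathbb P^\pi\Big(\sum_{t\le k}\zeta_t>x\Big)\le f_k(x)+(k+1)T^{-3}.$$
By (8) and Corollary 8 with $X\sim N(m_T,s_T^2)$, we get $\Gamma_T\le m_T+O(1)=O(\log^2T)$. This proves Theorem 2. ∎

**Step 5 (Remark 1).** Let $\mathcal W=\{w^\star\}$, and let $n^\star$ round $Tw^\star$. Write $S^\theta(n)$ for the centered partial sums of list $\theta$. By (5) and (6), w.h.p. every schedule satisfies
$$\Lambda-TV^{\rm mix}\le\sum_\theta\max_n\big\{S^\theta(n)-c(n-n_\theta^\star)^2/T\big\}+C\log T.$$
Fix $\theta$, and let $Y_j$ be the maximum of $|S^\theta(n)-S^\theta(n_\theta^\star)|$ over $|n-n_\theta^\star|\le2^jT^{2/3}$. Doob's inequality gives $\mathbb EY_j^2\le C2^jT^{2/3}$. The term for $\theta$ is at most
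$$S^\theta(n_\theta^\star)+Y_0+\sum_{j\ge1}\big(Y_j-c4^{j-1}T^{1/3}\big)_+.$$
Since $(Y-y)_+\le Y^2/y$ for $y>0$, its mean is $O(T^{1/3})$. ∎

## D Proof of Theorem 3

Relabel so that $\kappa:=\sigma_1-\sigma_2>0$. Put $\eta=T^{1/4}\log^2T$, which is $o(T^{1/3})$.

### D.1 The Two-Ended Coupling

**Lemma 9.** *There are a coupling and a Brownian motion $B$ for which the following hold w.h.p., simultaneously for all schedules.*

1. *The requests consist of prefixes of at most $K+1$ typical lists.*
2. *$|B(n)-B(n')|\le C\sqrt{|n-n'|\log T}$ for all integers $0\le n,n'\le T$.*
3. *Whenever configurations 1 and 2 have been used $n_1$ and $n_2$ times, their centered surplus sums are*
$$\sigma_1B(n_1)+E_1\quad\text{and}\quad\sigma_2\big(B(T)-B(T-n_2)\big)+E_2,\qquad|E_1|,|E_2|\le\eta.$$

*Proof.* **Step 1 (construction).** By [11], the partial sums $Y_1,\dots,Y_m$ of bounded centered i.i.d. variables of variance $\sigma^2>0$ can be coupled with Brownian motion so that
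$$\mathbb P\Big(\max_{k\le m}|Y_k-\sigma B(k)|>C\log m+x\Big)\le Ce^{-cx}\qquad(x\ge0).$$
Cut $[0,T]$ into blocks of $\lceil\sqrt T\rceil$ unit slots, the last possibly shorter. Independently in each block, couple the centered surpluses of a list for configuration 1 to the increments of $B$ read rightward. Couple those of a list for configuration 2 to the same increments read leftward. Draw the requests conditionally on their surpluses.

Configuration 1 reads slots from the left end, and configuration 2 reads slots from the right end. If one enters a block that the other has already entered, it reads from an independent reserve list from then on. The two never read the same slot, so at most one block is shared and neither moves beyond it. Inactive configurations read independent lists.

A fixed schedule reads at most one of the two lists in each block, and the schedule determines which. Its requests are therefore independent with the right laws, so this is a coupling.

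**Step 2 (errors).** Concatenating the blocks gives one i.i.d. list for each active configuration, which yields property 1. Property 2 follows from Gaussian tails.

The errors over complete blocks are independent and centered, with subexponential norm $O(\log T)$. By Bernstein's inequality, their partial sums are $O(T^{1/4}\log^{3/2}T)$ w.h.p. An incomplete block adds $O(\log T)$ if it is read from its own list. If it is read from the reserve, it adds $O(T^{1/4}\sqrt{\log T})$ by properties 1 and 2. This gives property 3. ∎

### D.2 Near-Optimality of the Coupling

For $\phi:\{0,\dots,T\}\to[0,\infty)$ with $\min\phi=O(1)$, put
$$X_\phi=\sigma_2B(T)+\max_{0\le n\le T}\{\kappa B(n)-\phi(n)\}.$$
Then $\mathbb EX_\phi^2=O(T)$.

**Lemma 10.** *Fix $\gamma\in(0,1)$ and $c'>0$.*

(a) *If $(1-\gamma)T\psi(w)\ge c'TG(w)+\phi(Tw_1)$ for all frequency vectors $w$, then $\Gamma_T\le\mathbb EX_\phi+O(\eta)$.*

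(b) *If $\phi(n)=(1+\gamma)T\psi(w[n/T])$, then $\Gamma_T\ge\mathbb EX_\phi-O(\eta)$.*

*Proof.* Work on the event of Lemma 9. Its complement contributes $o(1)$ to the expectations involved.

**Part (a).** Suppose a schedule uses inactive configurations $k$ times, so that $T-n_2=n_1+k$. By Lemma 9,
$$S_T\le\kappa B(n_1)+\sigma_2B(T)+2\eta+C\sqrt{k\log T}.$$
Since $TG(w)\ge ck$, the last term is at most $c'TG(w)+O(\log T)$. By (6), every schedule has $\Lambda-TV^{\rm mix}\le X_\phi+O(\eta)$.

**Part (b), Step 1 (the rule).** Fix a target $x$, and put
$$F(n)=\kappa B(n)+\sigma_2B(T)-\phi(n)-x.$$
We use only configurations 1 and 2. Their pointers $i=n_1$ and $j=T-n_2$ start at $0$ and $T$ and meet after $T$ periods. Define the indices
$$I_1=\sigma_1F(i)+\kappa E_1,\qquad I_2=\sigma_2F(j)-\kappa E_2.$$
Neither index is observable. However, $S_t=\sigma_1B(i)+\sigma_2(B(T)-B(j))+E_1+E_2$, so
$$I_1-I_2=\kappa(S_t-x)-\sigma_1\phi(i)+\sigma_2\phi(j).$$
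This difference depends only on the observed history. Hence "select the configuration with the smaller index, and 1 in a tie" is an online selection rule.

**Step 2 (the rule reaches the target).** Selecting one configuration leaves the other's index unchanged. So $\max(I_1,I_2)$ never decreases.

Suppose $X_\phi>x+\kappa\eta/\sigma_2$. Then $F(n)>\kappa\eta/\sigma_2$ for some $n$. One of the pointers visits $n$, and its index is positive at that moment. Therefore some index is positive at the end, when $i=j=n_1$. This gives $F(n_1)>-\kappa\eta/\sigma_2$, and so
$$S_T-\phi(n_1)=x+F(n_1)+E_1+E_2>x-C\eta.$$
By (6), $\Lambda-TV^{\rm mix}>x-O(\eta)$.

As $x$ is arbitrary, $Q_T(x)\ge\mathbb P(X_\phi-C\eta>x)-O(T^{-2})$ for all $x$. Apply Corollary 8. ∎

### D.3 Evaluating the Constants

**Step 1 (local penalty in part (a)).** Since $p^\star$ is interior, Assumption 2 gives $J\succ0$, and (1) gives $H(w[\alpha],p^\star)=b$. Uniqueness of the optimal mixture forces $v\ne0$, so $q>0$.

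For $w$ near $w[\alpha]$, write $y=w_1-\alpha$ and $\iota=1-w_1-w_2$. Then $G(w)\asymp\iota$ and $H(w,p^\star)-b=yv+O(\iota)$. By (4), every minimizer $p^\star+\delta$ of $L(w,\cdot)$ has $\|\delta\|=O(|y|+\iota)$. For $\delta$ of this size,
$$L(w,p^\star+\delta)=V^{\rm mix}-G(w)-y\langle v,\delta\rangle+\tfrac12\delta^\top J\delta+o(y^2+\iota).$$
Minimizing over $\delta$ gives
$$\psi(w)=(1+o(1))\big(G(w)+qy^2/2\big)\qquad\text{as }w\to w[\alpha].\tag{11}$$

**Step 2 (upper bound).** Outside any neighborhood of $w[\alpha]$, (5) bounds $\psi$ away from zero. Together with (11), this shows that for small $c'=c'(\gamma)$, Lemma 10(a) applies to
$$\phi=\min\{\phi_0,\ c'T\},\qquad\phi_0(n)=(1-\gamma)^2\,\frac{q(n-\alpha T)^2}{2T}.$$
Let $X_0$ denote $X_\phi$ with zero penalty. Then $X_\phi\le X_{\phi_0}+(X_0-X_{\phi_0}-c'T)_+$. The last term has mean $O(1)$ by the second-moment bounds. Recentering at $\alpha T$ and using (9),
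$$\limsup T^{-1/3}\Gamma_T\le c_0\kappa^{4/3}\big((1-\gamma)^2q\big)^{-1/3}.$$

**Step 3 (lower bound).** In Lemma 10(b), restrict the maximum to $|n-\alpha T|\le NT^{2/3}$. By (11), Brownian scaling and dominated convergence,
$$\liminf T^{-1/3}\Gamma_T\ge\mathbb E\max_{|s|\le N}\big\{\kappa B(s)-(1+\gamma)qs^2/2\big\}.$$
Letting $N\to\infty$ and then $\gamma\to0$ proves part (a).

**Step 4 (part (b)).** The penalty in Lemma 10(b) vanishes on $[\alpha_-T,\alpha_+T]$. By the reflection principle, the mean maximum of $\kappa B$ on this interval is $\kappa\sqrt{2(\alpha_+-\alpha_-)T/\pi}$. Restricting to integers changes it by $o(\sqrt T)$. This gives the lower bound.

By (5), Lemma 10(a) applies with $\phi(n)=c'\operatorname{dist}(n,[\alpha_-T,\alpha_+T])^2/T$ for small $c'$. By (9) at each endpoint, the points outside the interval add only $O(T^{1/3})$ to the mean maximum. This gives the upper bound. ∎

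## E Proof of Theorem 4

Run the algorithm on $K$ independent lists. Let $N_\theta(t)$ count the observations of $\theta$ before period $t$.

**Step 1 (pruning).** Suppose the lists are typical. Each $\hat V(I)$ is then within $O((\log T)^{-1/2})$ of the fluid value restricted to $I$. There are finitely many sets $I$. For large $T$, the pruning test is therefore passed exactly by the sets that support an optimal mixture.

This family is closed under taking supersets, so the final $I$ is a minimal member. Let $\mathcal W_I$ be the set of optimal mixtures supported on $I$. By minimality, each has full support on $I$. Hence $I\subseteq\mathcal A$. By compactness, there is a constant $\omega>0$ with $w_\theta\ge2\omega$ for all $w\in\mathcal W_I$ and $\theta\in I$.

**Step 2 (stability).**

**Lemma 11.** *There is a constant $\delta_0>0$ with the following property on typical lists. Suppose $\delta\le\delta_0$, $\|b_t-b\|\le\delta$, and $\sqrt{\log T/N_\theta(t)}\le\delta$ for all $\theta\in I$. Then*
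$$\|p_t-p^\star\|\le C\delta,\qquad\min_{\theta\in I}w_{t,\theta}\ge\omega,\qquad\langle p^\star,b_t-\hat H_t\rangle=0.$$

*Proof.* Let $\bar w\in\mathcal W_I$ be nearest to $w_t$. For $\theta\in I$, the function $\hat g_\theta(p)-g_\theta(p)+\langle p,b_t-b\rangle$ has supremum norm and Lipschitz constant $O(\delta)$.

The saddle property gives $\hat L_t(\bar w,p_t)\le\hat L_t(w_t,p^\star)$. Also $L(w_t,p^\star)=V^{\rm mix}$, because $I\subseteq\mathcal A$. Assumption 2 then gives
$$\mu\|p_t-p^\star\|^2\le L(\bar w,p_t)-L(w_t,p^\star)\le C\delta\big(\|w_t-\bar w\|+\|p_t-p^\star\|\big).\tag{12}$$
In particular $\|p_t-p^\star\|=O(\sqrt\delta)$. For small $\delta_0$, $p_t$ is thus positive wherever $p^\star$ is. By (3), $\hat H_t$ equals $b_t$ on those coordinates, which proves the third claim.

By typicality and Assumption 2, $\|H(w_t,p^\star)-\hat H_t\|\le C(\delta+\|p_t-p^\star\|)$. So the residual $\rho(w_t)$ from Lemma 6 obeys the same bound. Hoffman's bound for $\mathcal W_I$ gives $\|w_t-\bar w\|\le C(\delta+\|p_t-p^\star\|)$. Substituting into (12) yields $\|p_t-p^\star\|\le C\delta$. Then $\|w_t-\bar w\|\le C\delta\le\omega$. ∎

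**Step 3 (budget path).** The update can be written as
$$(T-t)b_{t+1}=(T-t+1)b_t-a_tx_t-(b_t-\hat H_t).\tag{13}$$
By (3), the true remaining budget before period $t$ is at least $(T-t+1)b_t$. While the loop runs, this is at least $n_0b/2$. So for large $T$ every request fits.

By Azuma's inequality, w.h.p. we have for all $\theta\in I$ and $t_0\le t\le t_1+1$
$$\Big|\sum_{s=t_0}^{t-1}\big(\mathbf 1\{\theta_s=\theta\}-w_{s,\theta}\big)\Big|\le C\sqrt{t\log T},\qquad\Big\|\sum_{s=t_0}^{t-1}\frac{H(w_s,p_s)-a_sx_s}{T-s}\Big\|\le C\sqrt{\frac{\log T}{T-t}}.$$
Terms after the loop stops are read as zero. Let $\mathcal E$ be the event that these bounds hold and the lists are typical.

On $\mathcal E$, suppose inductively that the loop has run at all $s\in[t_0,t)$, with $\min_{\theta\in I}w_{s,\theta}\ge\omega$. Since $t_0\ge\log^2T$, for $t_0\le s\le t$ we get
$$N_\theta(s)\ge n_0+\omega(s-t_0)-C\sqrt{s\log T}\ge cs.$$
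Thus $\|\hat H_s-H(w_s,p_s)\|\le C\sqrt{\log T/s}$ for $s<t$. Using $\sum_{0<s<T}(s(T-s))^{-1/2}=O(1)$,
$$\|b_t-b\|\le C\sqrt{\frac{\log T}{T-t}}+C\sum_{s=t_0}^{t-1}\frac{\sqrt{\log T/s}}{T-s}\le C\sqrt{\frac{\log T}{T-t}}.$$
Put $\delta_t=C\sqrt{\log T/\min(t,T-t)}$, which is $O((\log T)^{-1/2})$. For $t\le t_1$, the loop therefore continues and Lemma 11 applies with $\delta=\delta_t$. This closes the induction. The constants do not grow with $t$, since the hypothesis involves only $\omega$.

**Step 4 (reward).** Write
$$R_T=\Big\langle p^\star,\sum_ta_tx_t\Big\rangle+\sum_t\big(r_t-\langle p^\star,a_t\rangle\big)x_t.$$
On $\mathcal E$, sum (13) and use the third claim of Lemma 11. The first term equals
$$\big\langle p^\star,(T-t_0+1)b-n_0b_{t_1+1}\big\rangle=T\langle p^\star,b\rangle-O(\log^2T).$$

For $\theta\in\mathcal A$ and $p\in\mathcal P$, convexity and Assumption 2 give
$$\mathbb E_\theta\big[(r-\langle p^\star,a\rangle)\mathbf 1\{r>\langle p,a\rangle\}\big]=g_\theta(p)+\langle p-p^\star,h_\theta(p)\rangle\ge g^\star-\lambda\|p-p^\star\|^2.$$
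For $t_0\le t\le t_1$, consider the event that $I\subseteq\mathcal A$, the loop is running, and $\|p_t-p^\star\|\le C\delta_t$. It contains $\mathcal E$ and is determined before period $t$. Conditioning on the past therefore gives
$$\mathbb E\big[(r_t-\langle p^\star,a_t\rangle)x_t\big]\ge g^\star-C\delta_t^2-O(T^{-2}).$$

Finally, $\sum_t\delta_t^2=O(\log^2T)$, and only $O(\log^2T)$ periods lie outside $[t_0,t_1]$. Since $V^{\rm mix}=\langle p^\star,b\rangle+g^\star$, we conclude that $\mathbb ER_T\ge TV^{\rm mix}-O(\log^2T)$. ∎
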